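# The Local Evaluation Complexity of Gauss-Newton Policy Search in Finite Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauss-Newton methods for policy search discard a cross term of the Hessian, and so need only the occupancy measure and the state-action value function. We ask how many exact evaluations of these two tables any method needs in order to reduce its distance to a nearby non-degenerate local maximum by a factor $\varepsilon=e^{-L}$. We fix the discount factor and take the worst case over finite Markov decision processes and smooth positive policy parametrizations. The answer is governed by a condition number $\chi$, which vanishes under the value consistency and ergodicity assumptions of Furmston and Lever. Allow up to $n$ parameters and $N$ state-action pairs, where $1\ll L\le\chi^2$, $n\gg\chi L^2$ and $N\ge n^2$. Then deterministic methods need $\Theta(\chi^{1/2}L)$ evaluations. Randomized methods need
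$$\min\{\chi^{1/2}L,\ \chi^{2/5}L^{4/5}(\log N)^{1/5}\}$$
evaluations, with upper and lower bounds that match to within a factor $O((\log n)^{2/5})$. Thus randomization improves on the square-root law when the state-action space has polynomial size, which it cannot do for general quadratics. For small $\chi$ and sufficiently many parameters, we also show that the first Gauss-Newton method has the best worst-case contraction factor of any deterministic method, up to a constant.

## 1 Introduction

Policy search methods optimize a parametrized controller for a Markov decision process (MDP) by alternating between evaluating the current policy and updating its parameters. An evaluation supplies the discounted occupancy measure and the state-action value function. These two tables determine the policy gradient (Sutton et al., 2000), the natural gradient (Kakade, 2002) and the Expectation Maximization (EM) update (Dayan and Hinton, 1997). They also determine all of the Hessian except for a cross term, $\mathcal H_{12}+\mathcal H_{12}^\top$, which records how decisions at different times interact.

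Furmston and Lever (2015) proposed two Gauss-Newton methods that omit this term. They showed that it vanishes at a local optimum when the parametrization is *value consistent* and the induced chain is ergodic. Their first method is then super-linear. Otherwise their guarantees are linear, and they argue informally that the rate should be close to zero for a rich parametrization. This leaves open what the omission costs, and whether a better method could be built from the same evaluations.

Later work gives local quadratic convergence for regularized problems with fully expressive policies (Li et al., 2021; Müller and Montúfar, 2022). There are also lower bounds for particular update rules, such as policy mirror descent (Johnson et al., 2023), and for stochastic black-box models that hide the states and actions (Paczolay et al., 2026). None of these results answers the question above.

The natural benchmark comes from quadratic optimization. With condition number $\kappa$, conjugate gradients use $O(\sqrt\kappa\log(1/\varepsilon))$ gradients. In high dimension this is optimal among deterministic methods (Nemirovski and Yudin, 1983) and also among randomized ones (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). These lower bounds do not carry over directly to MDPs. An evaluation reveals much more than a gradient, and the cross term must be realized by transition probabilities. We find that the deterministic bound survives, while the randomized bound fails unless the state-action space is very large. Our contributions are the following.

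- In Section 3 we introduce a condition number $\chi$ that measures the failure of value consistency. We show that a single evaluation confines the cross term to an explicit convex set.
- In Section 4 we learn the cross term to spectral accuracy $\eta$ from $\eta^{-2}$ random evaluations, up to logarithms. This yields the exponent $2/5$ for every finite MDP and smooth positive parametrization.
- In Section 5 we prove lower bounds for all deterministic and all randomized methods. They match the upper bounds in $\chi$, in $\varepsilon$ and in the size of the state-action space, up to a logarithmic factor in the number of parameters.
- In Section 6 we compare the Gauss-Newton, natural gradient and EM algorithms with these limits.

Several of our tools have precedents. Jambulapati et al. (2023) recover a preconditioner from a known positive semi-definite dictionary using a matrix potential and sketching. We follow that outline, but our dictionary is indefinite and we need the sharp power of $\eta$. Liu et al. (2023) balance the cost of learning a preconditioner against the cost of acceleration, and obtain the exponent $2/5$ for Hessians of bounded Frobenius norm. Our cross term need not have any spectral decay. Our lower bounds adapt the resisting oracle of Nemirovski and Yudin and the Wishart conditioning argument of Braverman et al., a rectangular form of which appears in Wu et al. (2026). For $k$ queries we need hard matrices of dimension $O(k)$, whereas those of Shamir (2026) have dimension of order $k^2$.

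## 2 Preliminaries and Background

Section 2.1 fixes notation, and Section 2.2 describes the class of methods that we study.

### 2.1 Markov Decision Processes

An MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, an initial distribution $D$, transition dynamics $P$ and a reward function $R$ with values in $[0,1]$. We write $N=|\mathcal S||\mathcal A|$. The discount factor is $\gamma\in(0,1)$. A *parametrization* consists of $\mathcal S$, $\mathcal A$ and a policy $\pi(a|s;w)$ that is positive and infinitely differentiable in $w\in\mathbb R^n$.

The objective is $U(w)=\mathbb E\sum_{t\ge1}\gamma^{t-1}R(s_t,a_t)$. The value functions are $V(s;w)$ and $Q(s,a;w)$. The occupancy measure is
$$p_\gamma(s,a;w)=\sum_{t\ge1}\gamma^{t-1}\Pr(s_t=s,\ a_t=a),$$
with state marginal $p_\gamma(s;w)$. We usually suppress $w$. With $\psi(s,a)=\nabla\log\pi(a|s)$, the Fisher matrix is $G=\sum_{s,a}p_\gamma(s,a)\psi\psi^\top$.

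We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{p}$ for the spectral, Frobenius and Schatten norms.

### 2.2 Policy Search Methods

The policy Hessian theorem (Furmston and Lever, 2015, Theorem 3) states that the Hessian of $U$ is $\mathcal H=\mathcal H_1+\mathcal H_2+\mathcal H_{12}+\mathcal H_{12}^\top$, where
$$\mathcal H_1=\sum_{s,a}p_\gamma Q\,\psi\psi^\top,\qquad \mathcal H_2=\sum_{s,a}p_\gamma Q\,\nabla^2\log\pi,\qquad \mathcal H_{12}=\sum_{s,a}p_\gamma\,\psi\,\nabla Q^\top .$$
Put $\mathcal H_0=\mathcal H_1+\mathcal H_2$, which equals their matrix $\mathcal A_1+\mathcal A_2$. The first and second Gauss-Newton methods move along $-\mathcal H_0^{-1}\nabla U$ and $-\mathcal H_2^{-1}\nabla U$ respectively.

**Definition 1.** An *evaluation* at $w$ returns the complete tables $p_\gamma(\cdot,\cdot;w)$ and $Q(\cdot,\cdot;w)$ exactly. A *method* knows $\gamma$ and the parametrization, makes evaluations at adaptively chosen points of $\mathbb R^n$, and outputs a point $\hat w$. Its choices are arbitrary measurable functions of earlier replies and, if it is randomized, of a random seed.

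An evaluation determines $U$, $\nabla U$, $G$, $\mathcal H_1$, $\mathcal H_2$ and the EM surrogate. Definition 1 therefore covers all the updates above, together with line searches, momentum and quasi-Newton corrections.

## 3 The Cross Term of the Hessian

We first quantify the size of the cross term, then describe its structure, and finally define local complexity.

### 3.1 A Condition Number

The contribution of state $s$ to the gradient is $g(s)=\sum_a\pi(a|s)Q(s,a)\psi(s,a)$, so that $\nabla U=\sum_sp_\gamma(s)g(s)$. At a stationary point these contributions cancel, but they need not vanish individually.

**Definition 2.** Let $\Gamma=\sum_sp_\gamma(s)g(s)g(s)^\top$ and $\Lambda=\sqrt\gamma/(1-\sqrt\gamma)$. Where $G\succ0$, define
$$\beta=\Lambda\,\lambda_{\max}(G^{-1}\Gamma)^{1/2}.$$
If also $\mathcal H\prec0$, define $\lambda=\lambda_{\min}(-G^{-1}\mathcal H)$ and $\chi(w)=\beta/\lambda$.

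Thus $\chi$ compares the disagreement between states with the curvature of the objective. It is unchanged by affine changes of the parameters and by positive affine changes of the reward.

At a local optimum with a value consistent parametrization and an ergodic chain, $\nabla V(s)=0$ for all $s$ (Furmston and Lever, 2015, Theorem 7). Since $g(s)=\nabla V(s)-\gamma\,\mathbb E[\nabla V(s_2)\mid s_1=s]$, in that case $\chi=0$.

### 3.2 A Convex Set Containing the Cross Term

Fix $w$ and choose linear coordinates in which $G=I$. If $\beta>0$, define for $i\in\mathcal S\times\mathcal A$ and $s\in\mathcal S$
$$\bar\psi_i=\sqrt{p_\gamma(i)}\,\psi(i),\qquad \bar g_s=\frac\Lambda\beta\sqrt{p_\gamma(s)}\,g(s).$$
These vectors satisfy
$$\sum_i\bar\psi_i\bar\psi_i^\top=I,\qquad\sum_s\bar g_s\bar g_s^\top\preceq I.\tag{1}$$
Let
$$\mathcal K=\Big\{\tfrac12\sum_{i,s}K_{is}\big(\bar\psi_i\bar g_s^\top+\bar g_s\bar\psi_i^\top\big)\ :\ K_{is}\ge0,\ \|K\|\le1\Big\}.$$
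This set is convex, contains $0$ and is determined by one evaluation. By (1), its elements have spectral norm at most one.

**Theorem 1.** *If $\beta>0$, then $\mathcal H=\mathcal H_0+2\beta M$ for some $M\in\mathcal K$. If $\beta=0$, then $\mathcal H=\mathcal H_0$.*

*Proof.* See Section A.1.

The important point is that $K$ is entrywise non-negative as well as bounded in norm. Errors that are small for each rank-one term therefore remain small after summation.

### 3.3 Complexity in the Vicinity of a Local Optimum

We place the starting point at the origin. Let $\mathcal F(\chi,\mu,r)$ be the set of pairs of an MDP and a point $w^*$ such that
$$\nabla U(w^*)=0,\quad |w^*|\le r,\quad G(w^*)\succeq\mu I,\quad-\mathcal H(w^*)\succeq\mu I,\quad\chi(w^*)\le\chi .$$
We measure errors in the norm $\|y\|_*^2=-y^\top\mathcal H(w^*)y$. To leading order, $\|w-w^*\|_*^2$ is twice the gap in the objective.

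**Definition 3.** Fix a parametrization and $\chi>0$. Accuracy $\varepsilon$ is *attainable with $k$ evaluations* if for every $\mu>0$ there are $r>0$ and a method, using at most $k$ evaluations, such that
$$\|\hat w-w^*\|_*\le\varepsilon\|w^*\|_*$$
on every member of $\mathcal F(\chi,\mu,r)$. A randomized method must succeed with probability at least $2/3$ on each member. The infima of the attainable accuracies are denoted by $\varepsilon_{\rm det}(k,\chi)$ and $\varepsilon_{\rm rand}(k,\chi)$.

If evaluations also returned $\mathcal H_{12}$, one Newton step would attain every positive accuracy. These two quantities therefore isolate the cost of the cross term.

## 4 Accelerated and Randomized Gauss-Newton Methods

Section 4.1 describes the methods, and Section 4.2 gives their guarantees.

### 4.1 The Methods

We begin with an evaluation at the origin, which gives $\mathcal H_0$, $\beta$ and $\mathcal K$. A finite difference of gradients then approximates a product $My$ to any prescribed precision, at the cost of one evaluation. Algorithm 1 uses such products to learn $M$. In each round it probes random directions that are biased towards the largest remaining errors, and moves a short distance towards a matrix that explains the replies.

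> **Algorithm 1: Learning the cross term to accuracy $\eta\in(0,1)$**
>
> Set $p=\lceil\log_22n\rceil$, $\tau=\eta/(150pn)$, $\rho_t=2(4/5)^{t/(2p)}$ and $M_0=0$. Let $t_*$ be the first index with $\rho_{t_*}\le\eta$. Every product $My$ is computed with error at most $\tau|y|$.
>
> For $t=0,\dots,t_*-1$:
>
> 1. Draw $k_t=\lceil8\cdot10^4\rho_t^{-2}\log(80N^2t_*)\rceil$ independent uniform vectors $\xi_j\in\{\pm1\}^n$.
> 2. Compute $y_j\approx(M-M_t)^{p-1}\xi_j$ by repeated multiplication, and then $o_j\approx My_j$.
> 3. Find $X\in\mathcal K$ with $\|X-M_t\|_{2p}\le\rho_t$ and $|Xy_j-o_j|\le\tau|y_j|$ for all $j$. If there is none, take $X=M_t$.
> 4. Set $M_{t+1}=M_t+(X-M_t)/(2p)$.
>
> Return $\hat M=M_{t_*}$.

Step 3 is a convex feasibility problem. The estimate $\hat M$ is used to correct the first Gauss-Newton matrix.

> **Policy search update with $\ell$ steps**
>
> In coordinates where $G(0)=I$, set $\mathcal P=-\mathcal H_0(0)-2\beta\hat M+2\beta\eta I$. Starting from $w_0=0$, iterate
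> $$w_{j+1}=w_j+\alpha_j\mathcal P^{-1}\nabla U(w_j),\qquad 0\le j<\ell.\tag{2}$$
> The numbers $1/\alpha_j$ are the zeros of the degree-$\ell$ Chebyshev polynomial of the interval $[(1+4\eta\chi)^{-1},1]$.

The deterministic version takes $\hat M=0$ and $\eta=1$. If $\beta=0$, there is nothing to learn and Algorithm 1 is skipped.

### 4.2 Performance Guarantees

**Theorem 2.** *For every $M\in\mathcal K$, Algorithm 1 uses $O(\eta^{-2}\log^2(2n)\log(N/\eta))$ products and satisfies $\|\hat M-M\|\le\eta$ with probability at least $9/10$.*

*Proof.* See Section A.2.

We state rates in terms of the increasing function
$$q(y)=\frac{\sqrt{1+y}-1}{\sqrt{1+y}+1},\qquad y>0.$$
It behaves like $y/4$ for small $y$, and like $1-2/\sqrt y$ for large $y$.

**Theorem 3 (Upper bounds).** *There is an absolute constant $C$ such that, for every parametrization, $\gamma$, $\chi>0$ and $k\ge1$,*
$$\varepsilon_{\rm det}(k,\chi)\le2\,q(4\chi)^k,\qquad \varepsilon_{\rm rand}(k,\chi)\le2\,q\Big(C\chi\log(2n)\sqrt{\tfrac{\log(Nk)}k}\Big)^{k/2}.$$

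*Proof.* See Section A.3.

In effect, $k$ random evaluations divide the condition number by $\sqrt k$, up to logarithms.

## 5 Lower Bounds

We construct MDPs in which a complete evaluation reveals only one product with a hidden matrix, and then choose that matrix to be hard. The dimension must grow with the budget, because $n+1$ evaluations recover the whole Hessian to any precision.

### 5.1 A Family of Markov Decision Processes

Split the $n$ coordinates into $J$ blocks of size $m$. Call a symmetric matrix $B$ *admissible* if its blocks satisfy $\sum_j\|B_{ij}\|\le1$ for every $i$. This implies $\|B\|\le1$. Larger blocks will allow larger dense matrices, at the price of more states.

**States.** Let $\zeta$ be uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$. Round its coordinates independently and without bias to neighbouring integers, giving $u\in\mathbb Z^m$. Then
$$\mathbb E[u\mid\zeta]=\zeta,\qquad\mathbb E[u\zeta^\top]=I,\qquad\mathbb E[uu^\top]=\varsigma I\quad\text{for some }\varsigma\in[1,5/4].$$
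Let $\mathcal U$ be the set of values that $u$ takes with positive probability, and let $u_{\max}$ be the largest $\ell_1$ norm in $\mathcal U$. Since $u_{\max}\le2m$, we have $|\mathcal U|\le2^m\binom{3m}m\le16^m$.

There are two layers of states, each a copy of $\{1,\dots,J\}\times\mathcal U$, and one absorbing state. For $s=(i,u)$ in either layer, let $\phi(s)\in\mathbb R^n$ be $u$ placed in block $i$. Let $\tilde\phi(s)$ be $\mathbb E[\zeta\mid u]$ placed in block $i$. At the absorbing state $\phi=0$. The process starts in the first layer, with distribution $D(i,u)=\Pr(u)/J$.

**Policy.** Put $x=\tanh w$, coordinatewise. An action is a pair of signs $(a^1,a^2)$. In state $s$ they are drawn independently, each with mean $\phi(s)^\top x/u_{\max}$. When $m=1$ we have $u=\pm1$, and this is the Gibbs policy $\pi\propto\exp\big((a^1+a^2)\phi(s)^\top w\big)$.

**Transitions.** Let $B$ be admissible. Put $\sigma_{ij}=\|B_{ij}\|$ for $i\ne j$, and $\sigma_{ii}=1-\sum_{j\ne i}\sigma_{ij}$. The matrix $\sigma$ is symmetric and doubly stochastic. By the singular value decomposition, every contraction is an average of orthogonal matrices. There are therefore random orthogonal matrices $O_{ji}$ with $\sigma_{ij}\mathbb EO_{ji}=B_{ji}$.

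From the first-layer state $(i,u)$, independently draw $\zeta$ from its conditional law given $u$ and a block $j$ with probability $\sigma_{ij}$. Then draw $O_{ji}$, round $\zeta'=a^1O_{ji}\zeta$ to $u'$, and move to the second-layer state $(j,u')$. From the second layer the process is absorbed.

**Rewards.** Given $\theta>0$ and $b\in\mathbb R^n$ with $|b|\le1$, put $h=1/(8+4\theta)$ and
$$R(s,a)=\frac34+\begin{cases}\dfrac{\gamma h}\varsigma\Big(\dfrac{2a^1\phi(s)^\top b}{u_{\max}}-\theta a^1a^2\Big)&\text{in the first layer,}\\[2mm] h\,a^1&\text{in the second layer,}\\ 0&\text{at the absorbing state.}\end{cases}$$
All rewards lie in $[1/2,1]$.

**Lemma 1.** *Let $T=\theta I-B$. An evaluation at $w$ depends on $B$ only through $Bx$, and*
$$U(w)=\frac3{4(1-\gamma)}+\frac{\gamma h}{Ju_{\max}^2}\big(2b^\top x-x^\top Tx\big).\tag{3}$$
*If $b=0$ and $T\succ0$, then $G(0)$ is a positive multiple of $I$ that does not depend on $B$, and*
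$$\lambda(0)=\frac{\gamma h\,\lambda_{\min}(T)}{(1+\gamma)\varsigma},\qquad\chi(0)\le\frac{5}{2(1-\gamma)\lambda_{\min}(T)}.\tag{4}$$

*Proof.* See Section A.4.

### 5.2 The Bounds

Both of the following theorems hold even if the method is told the reward function and the initial distribution.

**Theorem 4 (Deterministic methods).** *For every $k\ge1$ there is a Gibbs parametrization with $n=4(k+1)^2$ parameters, $4n+1$ states and four actions such that, for all $\gamma$ and $\chi>0$,*
$$\varepsilon_{\rm det}(k,\chi)\ge\tfrac1{\sqrt2}\;q\big(\tfrac13(1-\gamma)\chi\big)^{k+1}.$$

*Proof.* See Section A.5.

**Theorem 5 (Randomized methods).** *There is an absolute constant $c>0$ with the following property. For all integers $1\le m\le k$ there is a parametrization with at most $8k$ parameters, at most $17k\cdot16^m$ states and four actions such that, for all $\gamma$ and $\chi>0$,*
$$\varepsilon_{\rm rand}(k,\chi)\ge10^{-3}\;q\Big(c(1-\gamma)\chi\sqrt{\tfrac mk}\Big)^{k+1}.$$
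*For $m=1$ it is a Gibbs parametrization.*

*Proof.* See Section A.6.

Let $k_{\rm det}$ and $k_{\rm rand}$ be the least budgets with which accuracy $e^{-L}$ is attainable for every parametrization with at most $n$ parameters and at most $N$ state-action pairs.

**Corollary 1.** *There are $c,C>0$, depending only on $\gamma$, with the following property. If $C\le L\le\chi^2$, $n\ge C\chi L^2$ and $N\ge n^2$, then*
$$c\,\chi^{1/2}L\le k_{\rm det}\le C\chi^{1/2}L,\qquad c\,k_*\le k_{\rm rand}\le C\,k_*(\log n)^{2/5},$$
*where $k_*=\min\{\chi^{1/2}L,\ \chi^{2/5}L^{4/5}(\log N)^{1/5}\}$.*

*Proof.* See Section A.7.

In this range randomization saves a polynomial factor when $N$ is polynomial in $\chi$. It saves at most a constant factor once $\log N\ge\chi^{1/2}L$.

## 6 Relation to Existing Policy Search Methods

We use the Jacobians of the updates at $w^*$ computed by Furmston and Lever (2015, Theorems 9, 10 and 12). They are $I-\alpha\mathcal H_0^{-1}\mathcal H$ for the first Gauss-Newton method, $I-\alpha\mathcal H_2^{-1}\mathcal H$ for the second, and $I-\mathcal H_2^{-1}\mathcal H$ for EM.

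### 6.1 The First Gauss-Newton Method for Small $\chi$

Suppose that $\chi\le1/8$. By Theorem 1 the eigenvalues of $\mathcal H^{-1}\mathcal H_0$ lie in $[1-2\chi,1+2\chi]$. The unit-step Jacobian is self-adjoint for $\|\cdot\|_*$, so its norm is at most $2\chi/(1-2\chi)<3\chi$. The method therefore attains accuracy $(3\chi)^k$.

Since $q(y)\ge y/6$ for $y\le1$, Theorem 4 gives the lower bound $2^{-1/2}((1-\gamma)\chi/18)^{k+1}$. For fixed $\gamma$ and large dimension, no deterministic method improves on the first Gauss-Newton method in the worst case by more than a constant in the rate and one evaluation. Randomized methods do improve on it: by Theorem 3 their average rate tends to zero once $k$ is large compared with $\log^2(2n)\log(Nk)$.

### 6.2 Constant Step Sizes for Large $\chi$

In Section 5.1 take $m=1$, $b=0$, $B=\operatorname{diag}(1,-1)$ and $\theta=1+1/z$, where $z=(1-\gamma)\chi/3$. By (4), the optimum $w^*=0$ has condition number at most $\chi$. By the formulas in Section A.4, the matrices $G$, $\mathcal H_0$ and $\mathcal H_2$ are multiples of the identity there. The two eigenvalues of $\mathcal H$ have ratio $1+2z$.

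Hence EM has local rate at least $z/(1+z)$. So do natural gradient ascent and both Gauss-Newton methods, for every constant step size. For fixed $\gamma$, these methods can need order $\chi L$ evaluations.

### 6.3 The Condition Number of Expectation Maximization

The exponents $1/2$ and $2/5$ also apply to $\kappa=1/\lambda_{\min}(\mathcal H_2^{-1}\mathcal H)$, which governs the rate of EM, for Gibbs policies with rewards in $[1/2,1]$.

In this setting $-\mathcal H_2=\sum_{s,a}p_\gamma V\psi\psi^\top\succeq G/(2(1-\gamma))$. Also $g(s)$ is the covariance of $Q$ and $\psi$ under $\pi(\cdot|s)$, so Cauchy-Schwarz gives $\Gamma\preceq G/(4(1-\gamma))^2$. Thus $\chi\le\Lambda\kappa/2$, and the upper bounds transfer.

Conversely, in Section 5.1 with $m=1$ and $b=0$ we have $-\mathcal H_2=3G/(4(1-\gamma))$ at the optimum. Since $\theta\le1+\lambda_{\min}(T)$, (4) gives $\kappa=O(1+1/\lambda_{\min}(T))$ for fixed $\gamma$. The lower bounds for Gibbs policies use arbitrarily small $b$, so they transfer for large $\kappa$.

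## 7 Conclusions

We have determined the local cost of omitting the cross term from the Hessian of a finite MDP, for a fixed discount factor and sufficiently many parameters. Deterministically, the first Gauss-Newton matrix with a Fisher ridge and Chebyshev step sizes is optimal up to constants. Randomization lowers the exponent of the condition number from $1/2$ to $2/5$, at an unavoidable cost of $(\log N)^{1/5}$.

The analysis counts exact evaluations and does not address sampling error or running time. It leaves a factor $(\log n)^{2/5}$ between the randomized bounds, and it does not determine the optimal dependence on $1-\gamma$.

## Appendix A. Proofs

### A.1 Proof of Theorem 1

Differentiating the Bellman equation and iterating gives
$$\nabla Q(s,a)=\sum_{j\ge1}\gamma^j\,\mathbb E[g(s_{1+j})\mid s_1=s,a_1=a].$$
Define
$$F_j(i,s)=\sum_{t\ge1}\gamma^{t-1}\Pr\big((s_t,a_t)=i,\ s_{t+j}=s\big).$$
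Then $\mathcal H_{12}=\sum_{j\ge1}\gamma^j\sum_{i,s}F_j(i,s)\psi(i)g(s)^\top$.

The row sums of $F_j$ equal $p_\gamma(i)$, and its column sums are at most $\gamma^{-j}p_\gamma(s)$. We may therefore discard indices of zero occupancy. If $\beta=0$, then $g$ vanishes on the remaining states and $\mathcal H_{12}=0$.

Otherwise, Cauchy-Schwarz gives, for all vectors $x$ and $y$,
$$\sum_{i,s}\frac{F_j(i,s)x_iy_s}{\sqrt{p_\gamma(i)p_\gamma(s)}}\le\Big(\sum_{i,s}\frac{F_j(i,s)x_i^2}{p_\gamma(i)}\Big)^{1/2}\Big(\sum_{i,s}\frac{F_j(i,s)y_s^2}{p_\gamma(s)}\Big)^{1/2}\le\gamma^{-j/2}|x||y|.$$
Since $\sum_{j\ge1}\gamma^{j/2}=\Lambda$, the non-negative matrix
$$K_{is}=\frac1\Lambda\sum_{j\ge1}\frac{\gamma^jF_j(i,s)}{\sqrt{p_\gamma(i)p_\gamma(s)}}$$
has norm at most one. By construction $\mathcal H_{12}=\beta\sum_{i,s}K_{is}\bar\psi_i\bar g_s^\top$. ∎

### A.2 Proof of Theorem 2

We use the following bound of Achlioptas (2003). Let $\Xi=k^{-1}\sum_{j\le k}\xi_j\xi_j^\top$ for independent uniform sign vectors $\xi_j$. For a fixed vector $v$ and $0<\delta\le3/4$, the inequality $|v^\top(\Xi-I)v|\le\delta|v|^2$ fails with probability at most $2e^{-k\delta^2/8}$. By polarization, for fixed $v$ and $v'$,
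$$|v^\top(\Xi-I)v'|\le\delta|v||v'|\tag{5}$$
fails with probability at most $4e^{-k\delta^2/8}$.

We show by induction that $\|M-M_t\|_{2p}\le\rho_t$, with failure probability at most $1/(10t_*)$ in each round. This holds at $t=0$ because $n^{1/(2p)}\le2$. Suppose that it holds at some $t<t_*$, and condition on the past. Write $\rho=\rho_t$ and $Z=M-M_t$. The matrix $M$ is feasible in Step 3, so a feasible $X$ is found. Put $\Delta=M-X$, so that $\|\Delta\|\le2\rho$.

*Change in the potential.* We have $M-M_{t+1}=Z-(Z-\Delta)/(2p)$. Both $Z$ and $Z-\Delta=X-M_t$ have Schatten $2p$-norm at most $\rho$. Expand the $2p$-th power, and apply Hölder's inequality to the terms of degree at least two in $Z-\Delta$. This gives
$$\begin{aligned}\operatorname{tr}(M-M_{t+1})^{2p}&\le\operatorname{tr}Z^{2p}-\operatorname{tr}\big(Z^{2p-1}(Z-\Delta)\big)+\Big[\big(1+\tfrac1{2p}\big)^{2p}-2\Big]\rho^{2p}\\&\le\operatorname{tr}(Z^{2p-1}\Delta)+(e-2)\rho^{2p}.\end{aligned}\tag{6}$$

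*The sketch is accurate on all of $\mathcal K$.* Define the linear functional
$$E(Y)=\frac1{k_t}\sum_j\xi_j^\top Z^pYZ^{p-1}\xi_j-\operatorname{tr}(Z^{2p-1}Y).$$
On rank-one matrices, $E(vv'^\top)=(Z^pv)^\top(\Xi-I)(Z^{p-1}v')$. Apply (5) with $\delta=\rho/100$ to all the matrices $\bar\psi_i\bar g_s^\top$ and their transposes. There are at most $2N^2$ of them, so the total failure probability is at most $1/(10t_*)$.

By $\|K\|\le1$ and (1),
$$\sum_{i,s}K_{is}|Z^p\bar\psi_i|\,|Z^{p-1}\bar g_s|\le\|Z^p\|_F\|Z^{p-1}\|_F\le\rho^p\cdot n^{1/(2p)}\rho^{p-1}\le2\rho^{2p-1}.$$
The same holds with $\bar\psi_i$ and $\bar g_s$ exchanged. Since $K_{is}\ge0$, we obtain $|E(Y)|\le2\delta\rho^{2p-1}$ simultaneously for all $Y\in\mathcal K$. Hence
$$|E(\Delta)|\le0.04\,\rho^{2p}.\tag{7}$$

*The sketch of $\Delta$ is small.* Each approximate multiplication by $Z$ increases the norm by a factor of at most $\rho+\tau\le\rho(1+1/p)$. Therefore
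$$|y_j|\le e\rho^{p-1}\sqrt n,\qquad|y_j-Z^{p-1}\xi_j|\le e(p-1)\tau\rho^{p-2}\sqrt n.$$
Step 3 gives $|\Delta y_j|\le2\tau|y_j|$, so $|\Delta Z^{p-1}\xi_j|\le2ep\tau\rho^{p-1}\sqrt n$. As $\eta<\rho$,
$$|\xi_j^\top Z^p\Delta Z^{p-1}\xi_j|\le2epn\tau\rho^{2p-1}\le0.04\,\rho^{2p}.\tag{8}$$

By (7) and (8), $\operatorname{tr}(Z^{2p-1}\Delta)\le0.08\rho^{2p}$. Since $e-2+0.08<4/5$, (6) completes the induction.

*Number of products.* The algorithm uses $p\sum_{t<t_*}k_t$ products. We have
$$\sum_{t<t_*}\rho_t^{-2}\le\frac{\eta^{-2}}{1-(4/5)^{1/p}}\le5p\,\eta^{-2}.$$
Also $t_*=O(p\log(2/\eta))$, while $G\succ0$ implies $N\ge\max\{n,2\}$. The stated count follows. ∎

### A.3 Proof of Theorem 3

Fix $\mu$ and $k$. The set of triples $(D,P,R)$ is compact, and $U$, $G$, $\Gamma$ and their derivatives in $w$ are jointly continuous in the triple and $w$. All estimates below are therefore uniform over $\mathcal F(\chi,\mu,r)$ as $r\to0$. In particular, for small $r$,
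$$G(0)\succeq\tfrac\mu2I,\qquad-\mathcal H(0)\succeq\tfrac\mu2I,\qquad\chi(0)\le\chi+o(1).$$
For a unit vector $y$ we have $t^{-1}(\nabla U(ty)-\nabla U(0))=\mathcal H(0)y+O(t)$. Taking $t$ to be a sufficiently small multiple of $\tau\beta$ supplies the products required by Algorithm 1.

Suppose that $\|M-\hat M\|\le\eta$ or that $\beta=0$. Theorem 1 gives $0\preceq\mathcal P+\mathcal H(0)\preceq4\beta\eta I$, and hence
$$-\mathcal H(0)\preceq\mathcal P\preceq-(1+4\eta\chi(0))\,\mathcal H(0).$$
So the eigenvalues of $-\mathcal P^{-1}\mathcal H(w^*)$ lie within $o(1)$ of $[(1+4\eta\chi)^{-1},1]$. This matrix is self-adjoint for $\|\cdot\|_*$.

Let $f(t)=\prod_j(1-\alpha_jt)$. Linearizing the finitely many steps (2) gives
$$w_\ell-w^*=-f\big(-\mathcal P^{-1}\mathcal H(w^*)\big)w^*+O(|w^*|^2).$$
The standard Chebyshev estimate bounds $|f|$ by $2q(4\eta\chi)^\ell$ on the interval. Thus
$$\|w_\ell-w^*\|_*\le\big(2q(4\eta\chi)^\ell+o(1)\big)\|w^*\|_*.$$
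These steps use $\ell$ evaluations, including the one at the origin.

The deterministic bound follows with $\hat M=0$, $\eta=1$ and $\ell=k$.

For the randomized bound put $\eta=C_1\log(2n)\sqrt{\log(Nk)/k}$, with $C_1$ a large absolute constant. If $\eta\ge1$, the deterministic bound suffices. Otherwise $k^{-1/2}\le\eta<1$, and by Theorem 2 Algorithm 1 uses at most $k/2$ evaluations. Take $\ell=\lceil k/2\rceil$. ∎

### A.4 Proof of Lemma 1 and a Reduction

Let $s$ and $s'$ be the states visited in the first and second layers, and fix the first action. The definition of the transitions gives
$$\mathbb E[\phi(s')\mid s]=a^1B\tilde\phi(s).\tag{9}$$

Now let $s\sim D$, with the action still fixed. Then $\zeta$ is uniform and independent of $(i,j,O_{ji})$, and hence so is $\zeta'$. Since $\sigma$ is doubly stochastic, $j$ is uniform and $\Pr(i\mid j)=\sigma_{ij}$. Using $\mathbb E[u\mid\zeta]=\zeta$, $\zeta=a^1O_{ji}^\top\zeta'$ and the symmetry of $B$, we get
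$$s'\sim D,\qquad\mathbb E[\phi(s)\mid s']=a^1B\tilde\phi(s').\tag{10}$$

Write $V_0=3/(4(1-\gamma))$. In the second layer $Q(s',a)=V_0+ha^1$. By (9), in the first layer
$$Q(s,a)=R(s,a)+\gamma V_0+\gamma h\,a^1\,\tilde\phi(s)^\top Bx/u_{\max}.$$
The state occupancy is $D$ in the first layer and $\gamma^2/(1-\gamma)$ at the absorbing state. The probability of $a^1$ in state $s$ is $(1+a^1\phi(s)^\top x/u_{\max})/2$. So (10) gives, in the second layer,
$$p_\gamma(s')=\gamma D(s')\big(1+\tilde\phi(s')^\top Bx/u_{\max}\big).$$
This proves the first assertion. To obtain (3), average $Q$ over the first state and action, using $\mathbb E_D[\phi\phi^\top]=\varsigma I/J$ and $\mathbb E_D[\phi\tilde\phi^\top]=I/J$.

At $b=w=0$ we have $\psi=(a^1+a^2)\phi/u_{\max}$. Hence $g=0$ in the first layer and $g=h\phi/u_{\max}$ in the second. Therefore
$$G=\frac{2(1+\gamma)\varsigma}{Ju_{\max}^2}I,\qquad\Gamma=\frac{\gamma h^2\varsigma}{Ju_{\max}^2}I,\qquad-\mathcal H=\frac{2\gamma h}{Ju_{\max}^2}T.$$
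These give the stated value of $\lambda(0)$, and
$$\chi(0)=\frac{\varsigma\sqrt{(1+\gamma)/2}}{(1-\sqrt\gamma)\lambda_{\min}(T)},$$
which implies (4). ∎

For $T\succ0$ write $\|y\|_T^2=y^\top Ty$.

**Lemma 2.** *Let $z=(1-\gamma)\chi/3$, $\theta>0$ and $|b_0|=1$. Let $\mathcal B$ be the set of admissible $B$ with $T=\theta I-B\succeq I/z$. Suppose that accuracy $\varepsilon$ is attainable with $k$ evaluations for the parametrization of Section 5.1. Then for each $\varepsilon'>\varepsilon$ some algorithm, using at most $k$ products with $B$, outputs $y$ with*
$$\|y-T^{-1}b_0\|_T\le\varepsilon'\|T^{-1}b_0\|_T$$
*for every $B\in\mathcal B$. It is deterministic if the method is, and otherwise succeeds with probability at least $2/3$.*

*Proof.* Take $b=tb_0$ with $t>0$ small. By (3), $U$ has its maximum at
$$w^*=\operatorname{artanh}(tT^{-1}b_0)=tT^{-1}b_0+O(t^3).$$
The formulas above are continuous in $(B,b,w)$, and $\mathcal B$ is compact. At $t=0$, (4) bounds the condition number by $5\chi/6$.

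Consequently there is $\mu>0$ such that, for any $r>0$, all these instances belong to $\mathcal F(\chi,\mu,r)$ once $t$ is small enough. Take the radius and method supplied by Definition 3. Simulate each evaluation with one product, using Lemma 1, and output $y=\hat w/t$. As $t\to0$, the matrix $-\mathcal H(w^*)$ tends uniformly to a fixed multiple of $T$. This gives the claim for small $t$. ∎

### A.5 Proof of Theorem 4

Take $m=1$, so that $B$ is admissible when its absolute row sums are at most one. Put $l=k+1$, and divide the $n=4l^2$ coordinates into $2l$ groups of size $2l$.

Given a group and at most $l$ vectors, there is a unit vector supported on the group, orthogonal to those vectors, whose entries are at most $l^{-1/2}$ in absolute value. To see this, intersect $[-1,1]^{2l}$ with the orthogonality constraints. A vertex of this polytope has at least $l$ coordinates equal to $\pm1$, and we normalize it.

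Let $v_1,\dots,v_{2l}$ be such unit vectors, one for each group. With $z$ as in Lemma 2 and $q=q(z)$, set
$$B=\frac14\Big(q\,v_1v_1^\top+\sum_{j<2l}(v_jv_{j+1}^\top+v_{j+1}v_j^\top)\Big),\qquad\theta=\frac{1+q^2}{4q},\qquad b_0=v_1 .$$
Each $v_iv_j^\top$ has absolute row sums at most two, and each row meets at most two such terms. So $B$ is admissible.

On the span of the $v_j$ we have $4qT=FF^\top$, where $F$ is lower bidiagonal with diagonal $1$ and subdiagonal $-q$. On the orthogonal complement $T=\theta I$. Hence
$$\lambda_{\min}(T)\ge\frac{(1-q)^2}{4q}=\frac1z,$$
and $B\in\mathcal B$.

Fix $v_1$ to be constant on its group, and run the deterministic algorithm of Lemma 2. When it makes its $t$-th query $x_t$, choose $v_{t+1}$ orthogonal to $x_1,\dots,x_t$. All later vectors will also be orthogonal to $x_t$, so $Bx_t$ is determined by $v_1,\dots,v_{t+1}$ and can be returned. When the algorithm outputs $y$, choose $v_{l+1},\dots,v_{2l}$ orthogonal to the $k$ queries and to $y$. The resulting matrix agrees with every reply.

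Let $\bar y=(v_j^\top y)_{j\le2l}$. The last $l$ coordinates of $F^\top\bar y$ vanish, whereas $F^{-1}e_1=(1,q,\dots,q^{2l-1})$. Therefore
$$\frac{\|y-T^{-1}b_0\|_T^2}{\|T^{-1}b_0\|_T^2}\ge\frac{|F^\top\bar y-4qF^{-1}e_1|^2}{|4qF^{-1}e_1|^2}\ge\frac{q^{2l}}{1+q^{2l}}\ge\frac{q^{2l}}2 .$$
Lemma 2 completes the proof. ∎

### A.6 Proof of Theorem 5

Write $\mathcal W(n,d)$ for the law of $XX^\top$, where $X$ is an $n\times d$ standard Gaussian matrix and $d\ge n$. We use three standard facts.

- **(G1)** Let $S\sim\mathcal W(n,d)$. Its first column is $(\alpha,\sqrt\alpha\,\xi)$, where $\alpha$ is chi-squared with $d$ degrees of freedom and $\xi$ is standard Gaussian. The Schur complement of its first entry has law $\mathcal W(n-1,d-1)$, and these three objects are independent. For fixed $f\ne0$, the ratio $|f|^2/(f^\top S^{-1}f)$ is chi-squared with $d-n+1$ degrees of freedom (Muirhead, 1982, Section 3.2).
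- **(G2)** We have $\mathbb E\|X\|\le\sqrt n+\sqrt d$. All singular values of $X$ lie within $\sqrt n+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(G3)** If $n\ge2$ and $d-n\ge2$, then $\mathbb E\|X^\dagger\|\le e\sqrt d/(d-n)$ (Halko et al., 2011, Proposition 10.2).

We begin with a lower bound for linear systems whose dimension is proportional to the number of queries.

**Lemma 3.** *Let $l\ge1$, $n\ge2l+4$, $\nu\ge3$, $|b_0|=1$ and $W\sim\mathcal W(n,n+\nu)$. Suppose that an algorithm makes at most $l-1$ products with $W$ and outputs $y$. Then, with probability at least $4/5$,*
$$\|y-W^{-1}b_0\|_W^2\ge\frac1{200}\Big(1+\frac{\nu+5}l\Big)^{-l}\|W^{-1}b_0\|_W^2 .$$

*Proof.* We first show that a standard Gaussian $\xi\in\mathbb R^p$ with $p\ge5$ satisfies, for every fixed $v$,
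$$\mathbb E|v+\xi|^{-2}\le\frac1{|v|^2+p-4}.\tag{11}$$
The variable $|v+\xi|^2$ is chi-squared with $p+2Y$ degrees of freedom, where $Y$ is Poisson with mean $|v|^2/2$. So the left side is $A=\mathbb E(p-2+2Y)^{-1}$. Shifting the Poisson index gives $|v|^2A=\mathbb E\frac{2Y}{p-4+2Y}$. Also $(p-4)A\le\mathbb E\frac{p-4}{p-4+2Y}$. Adding these proves (11).

Condition on the algorithm's seed, and treat $y$ as a final query. By orthogonalizing and padding, we may assume that there are exactly $l$ orthonormal queries and that their span contains $y$.

After $j$ queries, split $W$ and $b_0=(b',b'')$ according to the span of the queries and its complement. Define
$$S_j=W_{22}-W_{21}W_{11}^{-1}W_{12},\qquad f_j=b''-W_{21}W_{11}^{-1}b',$$
with $S_0=W$ and $f_0=b_0$. The vector $f_j$ is determined by the replies. By block elimination, the least squared error over the span of the queries is $\mathcal E_j=f_j^\top S_j^{-1}f_j$.

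Put $n_j=n-j$. We claim that, given the first $j$ replies, $S_j\sim\mathcal W(n_j,n_j+\nu)$. Assume this for $j$, and rotate the complement so that the next query is its first basis vector. The rotation depends only on the past, so it preserves the conditional law. The new reply is equivalent to the first column $(\alpha,\sqrt\alpha\,\xi)$ of $S_j$. Schur complements compose, so (G1) proves the claim for $j+1$.

Write $f_j=(f',f'')$ in this basis, with $f'$ scalar. The same elimination gives
$$f_{j+1}=f''-f'\xi/\sqrt\alpha .$$
For $j<l$ we have $n_j-5\ge l$. Put $t=f'^2/|f_j|^2$. By (11) with $p=n_j-1$, and then the convexity of the reciprocal,
$$\mathbb E\big[|f_{j+1}|^{-2}\,\big|\,\text{past},\alpha\big]\le\frac{|f_j|^{-2}}{(1-t)+t(n_j-5)/\alpha}\le|f_j|^{-2}\Big(1-t+\frac{t\alpha}{n_j-5}\Big).$$
Since $\mathbb E\alpha=n_j+\nu$, each step multiplies $\mathbb E|f_j|^{-2}$ by at most $1+(\nu+5)/l$. The last part of (G1) now gives
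$$\mathbb E\,\mathcal E_l^{-1}\le(\nu+1)\Big(1+\frac{\nu+5}l\Big)^l,\qquad\mathbb E\,\mathcal E_0=\frac1{\nu-1}.$$
Apply Markov's inequality to each variable at ten times its mean, and use $(\nu-1)/(\nu+1)\ge1/2$. ∎

We now prove the theorem. Put $l=k+1$, and let $n$ be the least multiple of $m$ that is at least $2l+4$. Then $8\le n\le4l\le8k$. The parametrization of Section 5.1 has at most $2n\cdot16^m+1\le17k\cdot16^m$ states.

With $z$ as in Lemma 2 and a large absolute constant $C_0$, set
$$\bar z=z\sqrt{m/n},\qquad\nu=2+\big\lceil C_0n(\bar z^{-1/2}+\bar z^{-2})\big\rceil,\qquad d=n+\nu,\qquad\omega=31n\sqrt{d/m}.$$
Draw $W=XX^\top\sim\mathcal W(n,d)$. Take $B=(dI-W)/\omega$ and $\theta=d/\omega$, so that $T=W/\omega$.

*Admissibility.* By (G2), except with probability $2e^{-2n}$, all singular values of $X$ lie within $3\sqrt n$ of $\sqrt d$. In that case $\|X\|\le4\sqrt d$ and
$$\|W-dI\|\le15\sqrt{dn}\le15n\sqrt{d/m},$$
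which bounds each diagonal block of $W-dI$.

Let $X_i$ be the $i$-th block of rows of $X$. Given $X_i$, the blocks $W_{ji}$ with $j\ne i$ equal $Y_j(X_iX_i^\top)^{1/2}$, where the $Y_j$ are independent standard Gaussian $m\times m$ matrices. The sum $\sum_{j\ne i}\|Y_j\|$ is $\sqrt J$-Lipschitz and has mean at most $2J\sqrt m$. It therefore exceeds $4J\sqrt m$ with probability at most $e^{-2n}$.

Outside these events, $\sum_{j\ne i}\|W_{ij}\|\le16n\sqrt{d/m}$ for every $i$. So $B$ is admissible except with probability $(J+2)e^{-2n}<0.01$.

*Conditioning.* By (G3) and Markov's inequality, $\lambda_{\min}(W)\ge\nu^2/(100e^2d)$ with probability at least $0.9$. In that case
$$\frac1{\lambda_{\min}(T)}\le\frac{3100e^2\,n\,d^{3/2}}{\sqrt m\,\nu^2}\le3100\sqrt2\,e^2\sqrt{\frac nm}\Big[\Big(\frac n\nu\Big)^2+\Big(\frac n\nu\Big)^{1/2}\Big].$$
The bracket is at most $(C_0^{-2}+C_0^{-1/2})\bar z$. For large $C_0$, the right side is therefore at most $z$. Hence $B\in\mathcal B$ with probability at least $0.89$.

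*Conclusion.* Fix any unit vector $b_0$, and extend the algorithm of Lemma 2 arbitrarily to replies that come from matrices outside $\mathcal B$. It succeeds on our random matrix with probability at least $0.89\cdot2/3>1/5$. Products with $B$ are equivalent to products with $W$, and relative errors are unaffected by rescaling. Lemma 3 therefore gives
$$\varepsilon'^2\ge\frac1{200}\Big(1+\frac{\nu+5}l\Big)^{-l}.$$
Let $y=\bar z/(4C_0)^2$. Since $1/q(y)\ge(1+y^{-1/2})^2$,
$$1+\frac{\nu+5}l\le\Big(1+\frac8l\Big)\big(1+y^{-1/2}+y^{-2}\big)\le\Big(1+\frac8l\Big)q(y)^{-2}.$$
Thus $\varepsilon'\ge e^{-4}q(y)^l/\sqrt{200}\ge10^{-3}q(y)^{k+1}$. Finally, $n\le8k$ gives $y\ge c(1-\gamma)\chi\sqrt{m/k}$. ∎

### A.7 Proof of Corollary 1

Constants in this proof may depend on $\gamma$. From $\log(1/q(y))=2\operatorname{arsinh}(y^{-1/2})$ we have
$$\min\{1,y^{-1/2}\}\le\log(1/q(y))\le2y^{-1/2}.\tag{12}$$
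The hypotheses imply $\chi\ge1$. The deterministic bounds follow from (12), Theorem 3, and Theorem 4 with $k$ a small multiple of $\chi^{1/2}L$. The size assumptions accommodate the parametrization of Theorem 4.

For the randomized upper bound, put $A=\log^2(2n)\log N$ and $k=\lceil C_2\chi^{2/5}L^{4/5}A^{1/5}\rceil$. If $k$ exceeds the deterministic upper bound, use the deterministic method. Otherwise $k\le N$, and Theorem 3 and (12) give
$$\log\frac2{\varepsilon_{\rm rand}}\ge c'\min\{k,\ k^{5/4}\chi^{-1/2}A^{-1/4}\}.$$
For large $C_2$ this exceeds $2L$. For the first entry of the minimum we have used $L\le\chi^2$.

For the randomized lower bound, take
$$k=\lfloor c_2k_*\rfloor,\qquad m=\min\big\{k,\ \max\{1,\lfloor(\log N)/8\rfloor\}\big\},$$
with $c_2\le1$ small. For large $C$ we have $1\le k\le\sqrt N/C$. Also $16^m\le16\sqrt N$. So the parametrization of Theorem 5 has at most $n$ parameters and at most $N$ state-action pairs.

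Since $m\ge\min\{k,(\log N)/16\}$, Theorem 5 and (12) give
$$\log\frac1{\varepsilon_{\rm rand}}\le7+C'k^{5/4}\chi^{-1/2}m^{-1/4}\le7+2C'c_2L.$$
This is less than $L$ when $c_2$ is small and $L\ge C$. ∎
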